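# UNIVERSALITY OF LINEAR DIFFERENTIAL INEQUALITIES AND THE LIMITS OF QUALIFICATION-FREE SUPREMUM-SUM CALCULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of initial states, and which value functions, arise from finite systems of linear differential inequalities with $C^\infty$ coefficients on $[0,1]$. If solutions are absolutely continuous and auxiliary state variables are allowed, the sets are exactly the convex Souslin subsets of $\mathbb R^n$, and the value functions are exactly the convex functions with Souslin epigraph. We deduce that there is a smooth linear control problem, with one real parameter, whose optimality cannot be characterized, for all values of the parameter, by a Borel condition on multipliers from a standard Borel space. It has no gap-free Borel dual either. For this problem, the intersection over finite-dimensional subspaces in the supremum-sum formulas of Correa, Hantoute, and López cannot be reduced to a countable one chosen in a Borel way. The class of arcs is essential: in $W^{1,p}$ with $p>1$ one obtains exactly the convex $F_\sigma$ sets.

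**Key words.** sum and supremum of convex functions, qualification conditions, continuous linear programming, facial reduction, Souslin sets

**AMS subject classifications.** 49K27, 90C46, 52A20, 34A40, 03E15

## 1. Introduction.

Let $g$ and $f_\tau$, $\tau\in T$, be proper convex functions on a locally convex space $X$, and suppose that $f:=\sup_\tau f_\tau$ is proper. Correa, Hantoute, and López [6, Theorems 4 and 5] proved that

$$
\partial(f+g)(x)=\bigcap_{\varepsilon>0,\ L\in\mathcal F(x)}\overline{\operatorname{co}}\Big\{\bigcup_{\tau\in T_\varepsilon(x)}\partial_\varepsilon f_\tau(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\Big\}\tag{1}
$$

under a closure condition, which holds when the data are lower semicontinuous (lsc), and that in all cases

$$
\partial(f+g)(x)=\bigcap_{L\in\mathcal F(x)}\big[\partial(f+\delta_{L\cap\operatorname{dom}g})(x)+\partial(g+\delta_{L\cap\operatorname{dom}f})(x)\big].\tag{2}
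$$

Here $T_\varepsilon(x)$ is the set of $\varepsilon$-active indices, $\delta$ denotes an indicator function, and $L$ runs over all finite-dimensional subspaces through $x$.

A main purpose of such a calculus is to obtain necessary and sufficient optimality conditions for convex problems that satisfy no constraint qualification. However, (1) and (2) consult the feasible set along uncountably many subspaces. We ask whether, at least for classical problems, they can be turned into a multiplier rule: a list of functions, measures, or sequences whose existence is equivalent to optimality.

We study this question for the linear system

$$
A(t)\dot x(t)\le B(t)x(t)+c(t)\quad\text{for a.e. }t\in[0,1],\tag{3}
$$

where $x:[0,1]\to\mathbb R^N$ is absolutely continuous, $A(t),B(t)\in\mathbb R^{m\times N}$, and $c(t)\in\mathbb R^m$. We call (3) *smooth* if $A,B,c$ are of class $C^\infty$. Minimizing a linear cost subject to (3) is a linear control problem with mixed constraints and integrable control $\dot x$. It is also a supremum-sum problem in which $g$ and all the $f_\tau$ are continuous and affine.

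Our first main result, Theorem 7, describes completely what such systems can produce. For $C\subset\mathbb R^n$,

$$
C\times\{0\}=\{x(0)\mid x\text{ solves (3)}\}\ \text{ for some smooth system}\iff C\text{ is convex and Souslin}.\tag{4}
$$

The state dimension depends only on $n$. Likewise, the value functions are exactly the convex functions with Souslin epigraph. Thus the non-lsc functions covered by (2), including non-Borel ones, occur in smooth linear control.

The second main result, Theorem 8, answers the question negatively. There is a smooth problem, with a phase $\theta$ in one right-hand side, for which no Borel condition on multipliers from a standard Borel space characterizes the optimality of the zero arc for all $\theta$. The theorem does not exclude rules that use weak\* closures or that take the feasible set as given, and so it is consistent with (1) and (2). It shows that some non-Borel operation of this kind is unavoidable.

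Formulas without qualification conditions include the rule of Hiriart-Urruty and Phelps [8],

$$
\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\big),
$$

for proper lsc convex functions, and the supremum rules in [5, 7]. In reflexive spaces the weak\* closure can be replaced by limits of sequences, which yields the sequential multiplier rules of [9, 19]. In finite dimensions, facial reduction gives exact conditions [3, 18], and Ramana [16] wrote down a gap-free dual of every semidefinite program in terms of its data. For continuous linear programs, strong duality is known under sign, boundedness, or piecewise analyticity assumptions [1, 12, 15]. Theorem 8 shows that Ramana's theorem has no counterpart for the class (3).

Non-Borel and transfinite phenomena are known in other settings. Kaufman [10] renormed nonreflexive spaces so that the norm-attaining functionals form a non-Borel set. Ostrovskii [13] found, in the dual of every nonreflexive Banach space, convex sets whose weak\* closures require arbitrarily long countable iterations of sequential limits. Non-Borel value functions occur in dynamic programming with Borel data [2], and transfinite iteration occurs for discontinuous differential equations [4]. The closest structural result on convex sets that we know is that of Preiss [14]: convex Borel subsets of $\mathbb R^n$ are generated from closed convex sets by countable increasing unions and intersections. In (4) all Souslin convex sets are reached, using a fixed finite number of smooth linear constraints.

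The mechanism can be seen in the scalar inequality $\dot y\le\kappa(t)y$, $y(0)=0$. Suppose that $\kappa\ge0$ has integral one on each of countably many disjoint intervals and vanishes elsewhere. A solution can become positive exactly when some infinite sequence of these intervals runs to the left. Hence one inequality tests whether a linear order is well-founded.

The difficulty is to let this test depend on a point $z$ while remaining linear. Since solutions can be superposed, our system cannot select intervals according to the position of $z$. It selects them according to the *face* of $z$ in a convex set constructed earlier. For a target cone $K$, it then verifies that $z\in\operatorname{cl}(K\cap L)$, where $L$ is the span of that face. Restricting before closing is the device of [6], and the dimension count of facial reduction [3] shows that finitely many rounds recover $K$ itself.

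Section 2 fixes the terminology. The two main theorems are proved in section 3. Section 4 applies them to (1) and (2), and treats scalar inequalities, theorems of the alternative, and arcs in $W^{1,p}$.

## 2. Preliminaries.

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $|\cdot|$ is the Euclidean norm. Unless otherwise stated, solutions belong to the separable Banach space $W^{1,1}$ of absolutely continuous arcs. We write $\operatorname{var}x:=\int|\dot x|$.

Convex cones contain the origin but need not be closed. For a convex cone $K\subset\mathbb R^d$ and $z\in K$, the set

$$
L_K(z):=\{h\in\mathbb R^d\mid z\pm\varepsilon h\in K\text{ for some }\varepsilon>0\}
$$

is a linear subspace containing $z$. With a convex set $C\subset\mathbb R^n$ we associate the convex cone

$$
\widehat C:=\{0\}\cup\{(\lambda z,\lambda)\mid z\in C,\ \lambda>0\}.
$$

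Let $\mathrm{Seq}$ be the set of nonempty finite sequences of natural numbers. For $\beta\in\mathbb N^{\mathbb N}$, its first $k$ terms form $\beta|k\in\mathrm{Seq}$. Every sequence is considered to extend itself. A *tree* is a subset of $\mathrm{Seq}$ containing the nonempty initial segments of its elements, and $\beta$ is a *branch* of it if it contains every $\beta|k$. Trees form a closed subset of $\{0,1\}^{\mathrm{Seq}}$.

A subset of a Polish space is *Souslin* (or analytic) if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. The notion depends only on the Borel structure, so it makes sense in standard Borel spaces. We use the following classical facts.

**PROPOSITION 1** (see [11, sections 14 and 27]).

(a) *Borel sets are Souslin. Souslin sets are stable under countable unions, countable intersections, and images and preimages by Borel maps.*

(b) *A set is Borel if and only if it and its complement are Souslin. Every uncountable Polish space has a non-Borel Souslin subset.*

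(c) *The set of trees without a branch is not Souslin.*

Let $O$ be a subset of a Polish parameter space $\Theta$. A *Borel multiplier rule* for $O$ consists of a standard Borel space $Y$ and a Borel set $R\subset\Theta\times Y$ such that

$$
\theta\in O\iff(\theta,y)\in R\ \text{ for some }y\in Y.\tag{5}
$$

Such a rule exists if and only if $O$ is Souslin. The space $Y$ may be any countable product of separable Banach spaces and of their duals, the latter with their weak\* Borel sets. So $y$ may comprise adjoint arcs of bounded variation, measures, bounded measurable functions, and sequences of such objects.

A *tiling* of a compact interval is an at most countable family of disjoint open subintervals, called tiles, whose union has full measure. A *step system* $\Sigma$ with $m$ rows, input $z\in\mathbb R^d$, and state $x\in\mathbb R^N$ consists of a tiling of $[0,1]$ and, on each tile, at most $m$ homogeneous linear inequalities in $(\dot x,x,z)$ with constant coefficients. An equation counts as two inequalities. A solution for the input $z$ is an absolutely continuous arc satisfying these inequalities a.e. on each tile. We define the convex cones

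$$
\begin{aligned}
\operatorname{acc}\Sigma&:=\{z\mid\Sigma\text{ has a solution for }z\},\\
\operatorname{acc}_0\Sigma&:=\{z\mid\Sigma\text{ has a solution for }z\text{ with }x(0)=x(1)=0\}.
\end{aligned}
$$

The *copy of $\Sigma$ on $[a,b]$ with input $u$* is obtained by transporting the tiling affinely to $[a,b]$ and replacing $(\dot x,z)$ by $((b-a)\dot x,u)$. Here $u$ will be a linear expression in variables that are constant on $[a,b]$. If the copy has a solution, then $u\in\operatorname{acc}\Sigma$. Conversely, if $\bar x$ solves $\Sigma$ for $z$ and $u=\mu z$ with $\mu\ge0$, then

$$
t\mapsto\mu\,\bar x\big((t-a)/(b-a)\big)\tag{6}
$$

solves the copy and has variation $\mu\operatorname{var}\bar x$.

Finally, the Kleene–Brouwer order [11, section 2.G] is the following linear order on $\mathrm{Seq}$: $s\prec s'$ if $s$ properly extends $s'$, or if $s$ has the smaller term at the first position where they differ. Given positive numbers $l_s$ with sum $b-a$, put

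$$
a_s:=a+\sum_{s'\prec s}l_{s'},\qquad b_s:=a_s+l_s,\qquad I_s:=(a_s,b_s).
$$

The intervals $I_s$ tile $[a,b]$, and those with $s'\prec s$ tile $[a,a_s]$. We call $(I_s)$ an *ordered tiling*.

## 3. Main results.

We first show that every Souslin convex cone is the set of inputs accepted by a step system. Both main theorems follow from this. Three short lemmas prepare the construction.

**LEMMA 2.** *For every step system there are $C^\infty$ matrix functions $A,B,E$, with the same number of rows, such that for every input $z$ its solutions are those of $A(t)\dot x\le B(t)x+E(t)z$.*

*Proof.* Enumerate the tiles as $I_k$. Let $M_k=(A_k,B_k,E_k)$ be the coefficients on $I_k$, completed with zero rows. Choose $\varphi_k\in C^\infty(\mathbb R)$ positive on $I_k$, zero elsewhere, and so small that $\|\varphi_k\|_{C^k}\|M_k\|\le2^{-k}$. The series $(A,B,E):=\sum_k\varphi_kM_k$ converges in every $C^r$ norm. At each point of $I_k$ its sum is a positive multiple of $M_k$, and the tiles cover almost all of $[0,1]$. □

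**LEMMA 3.** *Let $(I_s)$ be an ordered tiling of $[a,b]$, and let $y$ be absolutely continuous with $y(a)=0<y(b)$. Call $s$ active if $y(b_s)>y(a_s)$, and assume that $y(a_s)>0$ for every active $s$. Then there is $\beta\in\mathbb N^{\mathbb N}$ such that every $\beta|k$ has an active extension.*

*Proof.* Put $\Delta_s:=y(b_s)-y(a_s)$. By absolute continuity,

$$
y(b)=\sum_s\Delta_s,\qquad y(a_s)=\sum_{s'\prec s}\Delta_{s'}.
$$

Hence some $s$ is active, and each active $s$ is preceded by another one. Choose active $s_1\succ s_2\succ\cdots$.

The first terms of the $s_j$ are nonincreasing, so they are eventually equal to some $\beta_1$. Suppose that the $s_j$ eventually extend $(\beta_1,\dots,\beta_k)$. Being distinct, they eventually have length greater than $k$. From then on their terms in position $k+1$ are nonincreasing, hence eventually equal to some $\beta_{k+1}$. This defines $\beta$. □

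**LEMMA 4.** *Let $K\subset K''\subset K'$ be convex cones in $\mathbb R^d$ such that*

$$
u\in\operatorname{cl}\big(K\cap L_{K'}(u)\big)\quad\text{for all }u\in K''.
$$

*Then $\dim L_{K''}(z)<\dim L_{K'}(z)$ for every $z\in K''\setminus K$.*

*Proof.* Clearly $L_{K''}(z)\subset L:=L_{K'}(z)$. Suppose that equality holds. By convexity, $K''$ contains an open ball $U$ of $L$ centered at $z$. If $u\in U$ and $u\pm\varepsilon h\in K'$, then

$$
z\pm\tfrac\varepsilon2h=\tfrac12(u\pm\varepsilon h)+\tfrac12(2z-u)\in K'.
$$

Thus $L_{K'}(u)\subset L$, and the hypothesis gives $U\subset\operatorname{cl}(K\cap L)$. A convex subset of $L$ has the same interior in $L$ as its closure [17, Theorem 6.3]. Therefore $z\in K$, a contradiction. □

The next lemma contains the central construction.

**LEMMA 5.** *Let $K\subset\mathbb R^d_+$ be a Souslin convex cone, and let $\Sigma$ be a step system with $K\subset\operatorname{acc}_0\Sigma$. Then there is a step system $\Sigma'$, with $d+1$ more state variables and $3d+2$ more rows, such that*

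$$
K\subset\operatorname{acc}_0\Sigma'\subset\operatorname{acc}\Sigma'\subset\operatorname{acc}\Sigma
$$

*and*

$$
z\in\operatorname{cl}\big(K\cap L_{\operatorname{acc}\Sigma}(z)\big)\quad\text{for all }z\in\operatorname{acc}\Sigma'.\tag{7}
$$

*Proof.* Enumerate $\mathbb Q^d$ and multiply its $i$th element by a positive number to obtain $\xi_i$ with $\|\xi_i\|_\infty\le2^{-i}$, $i\ge1$. The sets

$$
P_i:=\{p\in K\mid\langle\mathbf 1,p\rangle=1,\ \langle\xi_i,p\rangle>0\}
$$

are bounded and Souslin. When $P_i\ne\emptyset$, choose a continuous surjection $\pi_i:\mathbb N^{\mathbb N}\to P_i$ and define, componentwise,

$$
q_{i,s}:=\sup\{\pi_i(\beta)\mid\beta\text{ extends }s\},\qquad s\in\mathrm{Seq}.
$$

*Step 1. Definition of $\Sigma'$.* The state is $(x,v,y)$, where $x$ is the state of $\Sigma$, $v\in\mathbb R^d$, and $y\in\mathbb R$. For each $i\ge1$, divide $[1-2^{1-i},1-2^{-i}]$ into four consecutive intervals $J_i^1,\dots,J_i^4$ of equal length. We impose

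$$
y=0\ \text{ on }J_i^1,\qquad y\ge\langle\xi_i,z\rangle\ \text{ on }J_i^3,\tag{8}
$$

and nothing on $J_i^4$. If $P_i=\emptyset$, we impose $y=0$ on $J_i^2$.

If $P_i\neq\emptyset$, we take an ordered tiling $(I_{i,s})_s$ of $J_i^2$ and divide each $I_{i,s}$ into four quarters of length $\ell=\ell_{i,s}$.

- On the first and fourth quarters, we impose $\dot y=0$.
- On the second quarter, we impose $\dot v=0$, the copy of $\Sigma$ with input $\ell(z+v)$, and
$$
\ell\dot y\le y,\qquad\ell\dot y\le\langle\mathbf 1,v\rangle,\qquad v\le\langle\mathbf 1,v\rangle q_{i,s}.\tag{9}
$$
- On the third quarter, we impose $\dot v=0$, $\dot y=0$, and the copy of $\Sigma$ with input $\ell(z-v)$.

The middle quarters are tiled by the tiles of the copies. Altogether we obtain a tiling of $[0,1]$, and hence a step system of the stated size.

*Step 2. We prove that $K\subset\operatorname{acc}_0\Sigma'$.* Let $z\in K\setminus\{0\}$, and let $\bar x$ be a solution of $\Sigma$ for $z$ vanishing at both endpoints. Put

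$$
\sigma:=\langle\mathbf 1,z\rangle>0,\qquad h_i:=\max\{\langle\xi_i,z\rangle,0\}\le2^{-i}\sigma.
$$

If $h_i>0$, then $z/\sigma\in P_i$, and we choose $\beta^i$ with $\pi_i(\beta^i)=z/\sigma$. Set

$$
\lambda_{i,s}:=\begin{cases}2^{-k}h_i/\sigma&\text{if }h_i>0\text{ and }s=\beta^i|k,\\0&\text{otherwise.}\end{cases}
$$

Then $\sum_s\lambda_{i,s}=h_i/\sigma$ and $\sum_{i,s}\lambda_{i,s}\le1$.

On $I_{i,s}$ write $\lambda=\lambda_{i,s}$. Let $v$ move affinely from $0$ to $\lambda z$ on the first quarter, remain constant on the next two, and return affinely to $0$ on the fourth. On the second and third quarters define $x$ by (6), with $\mu=\ell(1+\lambda)$ and $\mu=\ell(1-\lambda)$, respectively. Elsewhere put $x=0$ and $v=0$.

The pieces of $v$ and $x$ on $I_{i,s}$ vanish at its endpoints and have variations $2\lambda_{i,s}|z|$ and $2\ell_{i,s}\operatorname{var}\bar x$. These numbers are summable. So $v$ and $x$ are sums of absolutely convergent series in $W^{1,1}$, and they vanish at $0$ and $1$.

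Define $y$ by $y(0)=0$ and by the following derivative: $\dot y=\lambda_{i,s}\sigma/\ell_{i,s}$ on the second quarter of $I_{i,s}$, $\dot y=-h_i/|J_i^4|$ on $J_i^4$, and $\dot y=0$ elsewhere. Then $\int|\dot y|=2\sum_ih_i<\infty$. Moreover $y\ge0$, $y=0$ on $J_i^1$, $y=h_i$ on $J_i^3$, and $y(1)=0$. If $P_i=\emptyset$, then $h_i=0$, so that $y=0$ on $J_i^2$.

Only (9) remains to be checked, and it is clear when $\lambda_{i,s}=0$. Let $s=\beta^i|k$. The intervals $I_{i,\beta^i|j}$ with $j>k$ lie to the left of $I_{i,s}$. Hence, on its second quarter,

$$
y\ge\sum_{j>k}2^{-j}h_i=\lambda\sigma=\ell\dot y=\langle\mathbf 1,v\rangle,\qquad v=\lambda\sigma\,\pi_i(\beta^i)\le\langle\mathbf 1,v\rangle q_{i,s}.
$$

*Step 3. Analysis of an arbitrary solution.* Let $(x,v,y)$ solve $\Sigma'$ for an input $z\ne0$. Take any $i$ with $\langle\xi_i,z\rangle>0$; there is at least one. By (8) and continuity, $y$ vanishes at the left endpoint of $J_i^2$ and is positive at its right endpoint. In particular $P_i\ne\emptyset$.

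Write $I_{i,s}=(a_s,b_s)$, and let $v_s$ be the constant value of $v$ on its two middle quarters. The two copies of $\Sigma$ give $z\pm v_s\in\operatorname{acc}\Sigma$. Consequently,

$$
z\in\operatorname{acc}\Sigma\quad\text{and}\quad v_s\in L:=L_{\operatorname{acc}\Sigma}(z).
$$

Within $I_{i,s}$ the function $y$ changes only on the second quarter, where $e^{-t/\ell}y(t)$ is nonincreasing. Thus (9) yields

$$
y(b_s)\le e\,y(a_s),\qquad y(b_s)-y(a_s)\le\langle\mathbf 1,v_s\rangle.
$$

If $s$ is active, it follows that $y(a_s)>0$ and $\langle\mathbf 1,v_s\rangle>0$.

By Lemma 3 there are $\beta$ and active sequences $s_k$ extending $\beta|k$. Continuity of $\pi_i$ gives $q_{i,s_k}\to\pi_i(\beta)$. The points $p_k:=v_{s_k}/\langle\mathbf 1,v_{s_k}\rangle$ belong to $L$ and satisfy $p_k\le q_{i,s_k}$ by (9). Therefore

$$
\|q_{i,s_k}-p_k\|_1=\langle\mathbf 1,q_{i,s_k}\rangle-1\to0,
$$

and $\pi_i(\beta)=\lim_kp_k\in L$. We have shown that

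$$
\langle\xi_i,z\rangle>0\ \Longrightarrow\ \langle\xi_i,p\rangle>0\ \text{ for some }p\in K\cap L.\tag{10}
$$

*Step 4. Proof of (7).* The case $z=0$ is trivial. Let $z$ and $L$ be as in Step 3, and suppose that $z\notin\operatorname{cl}(K\cap L)$. By separation, some $\zeta\in\mathbb R^d$ is nonpositive on $K\cap L$ and satisfies $\langle\zeta,z\rangle>0$. Choose a rational vector $\xi\le\zeta$ so close to $\zeta$ that $\langle\xi,z\rangle>0$. Since $K\subset\mathbb R^d_+$, the vector $\xi$ is also nonpositive on $K\cap L$. A positive multiple of $\xi$ is one of the $\xi_i$, which contradicts (10). □

**PROPOSITION 6.** *For every Souslin convex cone $K\subset\mathbb R^d$ there is a step system $\Sigma$ with*

$$
\operatorname{acc}_0\Sigma=\operatorname{acc}\Sigma=K.
$$

*It has $(d+1)(d+2)+1$ state variables, and its number of rows depends only on $d$.*

*Proof.* Assume first that $K\subset\mathbb R^d_+$. Start from the system $\Sigma_0$ with no state and no inequality, which accepts all of $\mathbb R^d$. Apply Lemma 5 successively to obtain $\Sigma_1,\dots,\Sigma_d$, and put $K_j:=\operatorname{acc}\Sigma_j$. If $z\in K_d\setminus K$, then Lemma 4 gives

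$$
d=\dim L_{K_0}(z)>\dim L_{K_1}(z)>\dots>\dim L_{K_d}(z).
$$

This is impossible, because $0\ne z\in L_{K_d}(z)$. Hence $K\subset\operatorname{acc}_0\Sigma_d\subset K_d=K$. The system $\Sigma_d$ has $d(d+1)$ state variables.

For general $K$, apply this to the Souslin convex cone

$$
\widetilde K:=\{(w,r)\in\mathbb R^d_+\times\mathbb R_+\mid w-r\mathbf 1\in K\}
$$

to get a system $\widetilde\Sigma$. A point $z$ belongs to $K$ if and only if $(z+r\mathbf 1,r)\in\widetilde K$ for some $r\in\mathbb R$. Add $r$ to the state. On $[\frac13,\frac23]$ impose $\dot r=0$ and the copy of $\widetilde\Sigma$ with input $(z+r\mathbf 1,r)$. Impose nothing on the outer thirds, where $r$ can leave and return to $0$. This is the required system. □

We can now prove (4) and its counterpart for functions.

**THEOREM 7.** (i) *A set $C\subset\mathbb R^n$ is convex and Souslin if and only if there is a smooth system (3) such that*

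$$
\{x(0)\mid x\in W^{1,1}\text{ solves (3)}\}=C\times\{0\}.
$$

*One can take $N=n^2+6n+7$, with $m$ depending only on $n$.*

(ii) *A function $V:\mathbb R^n\to[-\infty,+\infty]$ has a convex Souslin epigraph if and only if there are a smooth system (3) and $\gamma\in\mathbb R^N$ such that, for all $z\in\mathbb R^n$,*

$$
V(z)=\inf\{\langle\gamma,x(1)\rangle\mid x\in W^{1,1}\text{ solves (3)},\ x(0)=(z,0)\}.
$$

*The system can be chosen so that the infimum is attained whenever it is finite.*

*Proof. Step 1.* The solutions of (3) form a closed convex subset of $W^{1,1}$, and evaluation at a point is continuous and linear. So the set of initial values is convex and Souslin. The same is true of the set $G$ of pairs $(z,\langle\gamma,x(1)\rangle)$, where $x$ is a solution starting at $(z,0)$. It is therefore true of

$$
\operatorname{epi}V=\bigcap_{k\ge1}\big(G+\{0\}\times(-1/k,\infty)\big).
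$$

This proves both "if" statements.

*Step 2.* Let $C$ be convex and Souslin. Let $\Sigma$, with state $w$, be given by Proposition 6 for $\widehat C\subset\mathbb R^{n+1}$. Form a step system with state $(z,w)$ and scalar input $\lambda$ as follows. Impose $\dot z=0$ throughout, $w=0$ on $[0,\frac12]$, and the copy of $\Sigma$ with input $(z,\lambda)$ on $[\frac12,1]$.

For $\lambda=1$ its initial values are exactly $C\times\{0\}$. Lemma 2 turns it into a smooth system (3), whose state has dimension $n+(n+2)(n+3)+1=n^2+6n+7$.

*Step 3.* Let $C:=\operatorname{epi}V$ be convex and Souslin, and again take $\Sigma$ for $\widehat C$. Use the state $(z,\rho,w)$ with $\dot z=0$ throughout. On $[0,\frac13]$ impose $\rho=0$ and $w=0$. On $[\frac23,1]$ impose $\dot\rho=0$ and the copy of $\Sigma$ with input $(z,\rho,\lambda)$.

For $\lambda=1$, the values $\rho(1)$ of the solutions starting at $(z,0,0)$ are exactly the real numbers $\rho\ge V(z)$. Apply Lemma 2 and take $\rho(1)$ as the cost. □

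For the second main theorem, let $c_\theta(t)\in\mathbb R^m$ have first component $1-\cos2\pi(t-\theta)$ and all other components zero. For $\theta\in[0,1)$ consider

$$
(P_\theta)\qquad\text{minimize }-x_1(1)\quad\text{subject to}\quad A(t)\dot x\le B(t)x+c_\theta(t)\ \text{ a.e.},\quad x\in W^{1,1}.
$$

The zero arc is always feasible. We denote by $O$ the set of those $\theta$ for which it is optimal.

**THEOREM 8.** *For every Souslin set $S\subset[0,1)$ there are $C^\infty$ matrices $A,B$, with $N=24$ columns, such that*

$$
\min(P_\theta)=\begin{cases}-1&\text{if }\theta\in S,\\ \phantom{-}0&\text{if }\theta\notin S.\end{cases}
$$

*If $S$ is not Borel, then the following statements hold.*

(i) *There is no Borel multiplier rule for $O$. More precisely, for every standard Borel space $Y$ and Borel set $R$, the equivalence (5) fails for uncountably many $\theta$.*

(ii) *There is no Borel function $\Phi:[0,1)\times Y\to[-\infty,+\infty]$, with $Y$ standard Borel, such that $\sup_{y\in Y}\Phi(\theta,y)=\min(P_\theta)$ for all $\theta$.*

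*Proof.* Put $\eta(t):=(\cos2\pi t,\sin2\pi t)$. The set

$$
C:=\{p\in\mathbb R^2\mid|p|<1\}\cup\eta(S)
$$

is convex and Souslin. Proposition 6 gives a step system for $\widehat C$, with input $(z,\lambda)$ and state $w\in\mathbb R^{21}$. Take $x=(\lambda,z,w)$ as the state, add the equations $\dot\lambda=0$ and $\dot z=0$, and apply Lemma 2. Then add, as the first row,

$$
0\le\langle\eta(t),z\rangle-\lambda+\big(1-\cos2\pi(t-\theta)\big).
$$

Since $\lambda$ and $z$ are constant and $\cos2\pi(t-\theta)=\langle\eta(t),\eta(\theta)\rangle$, this row says that $|\eta(\theta)-z|\le1-\lambda$. Hence $(P_\theta)$ amounts to maximizing $\lambda$ subject to

$$
(z,\lambda)\in\widehat C,\qquad|\eta(\theta)-z|\le1-\lambda.
$$

These constraints imply $0\le\lambda\le1$. If $\theta\in S$, then $(\eta(\theta),1)$ is feasible. Conversely, let $(z,\lambda)$ be feasible with $\lambda>0$, and write $z=\lambda p$ with $p\in C$. Then

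$$
1-\lambda\langle p,\eta(\theta)\rangle=\langle\eta(\theta)-z,\eta(\theta)\rangle\le1-\lambda.
$$

Thus $\langle p,\eta(\theta)\rangle\ge1$. As $|p|\le1$, we get $p=\eta(\theta)$, and so $\theta\in S$. This proves the formula for the value, and shows that $O=[0,1)\setminus S$.

If $S$ is not Borel, then $O$ is not Souslin, by Proposition 1(b). The right-hand side of (5) defines a Souslin set, and adding or removing countably many points preserves this property. This gives (i). A function $\Phi$ as in (ii) would provide the rule $R:=\{\Phi>-1\}$, contrary to (i). □

*Remark 1.* Statement (ii) does not ask for dual attainment, and it puts no convexity requirement on the dual problem. The same argument excludes any Borel dual whose value differs from $\min(P_\theta)$ by less than $1/2$ for all $\theta$.

## 4. Consequences and related results.

We return to formulas (1) and (2). Fix a non-Borel Souslin set $S$ and the corresponding problems $(P_\theta)$. On $X:=W^{1,1}([0,1];\mathbb R^{24})$ define the continuous affine functions

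$$
g(x):=-x_1(1),\qquad f^\theta_\tau(x):=k\int_a^b\big(A\dot x-Bx-c_\theta\big)_j\,dt.
$$

Here $\tau=(k,a,b,j)$, where $k\ge0$ is an integer, $0\le a<b\le1$ are rational, and $j$ is a row index. By Lebesgue's differentiation theorem, $f^\theta:=\sup_\tau f^\theta_\tau$ is the indicator function of the feasible set $D_\theta$. Formulas (1) and (2) both apply, and

$$
O=\{\theta\mid0\in\partial(f^\theta+g)(0)\}.
$$

There are two natural ways to seek a countable calculus here. One is to keep only countably many subspaces $L$. The other is to replace weak\* closures by iterated limits of sequences.

For the latter, let $M_0(\theta)$ consist of the convex combinations of the functions $f^\theta_\tau+g$, minus nonnegative constants. For a countable ordinal $\alpha>0$, let $M_\alpha(\theta)$ consist of the real-valued pointwise limits of sequences in $\bigcup_{\alpha'<\alpha}M_{\alpha'}(\theta)$. By the Banach–Steinhaus theorem, these are continuous affine minorants of $f^\theta+g$. So $0\in M_\alpha(\theta)$ implies $\theta\in O$.

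**COROLLARY 9.** (i) *Let $u_k:[0,1)\to X$, $k\ge1$, be Borel maps. There is $\theta$ for which both (1) and (2) fail for $f^\theta+g$ at $x=0$ when $L$ is restricted to the finite-dimensional subspaces of $\operatorname{span}\{u_k(\theta)\mid k\ge1\}$.*

(ii) *For every countable ordinal $\alpha$ there are uncountably many $\theta\in O$ with $0\notin M_\alpha(\theta)$.*

*Proof.* (i) Let $Z_k$ be the set of $(\theta,w_1,\dots,w_k)\in[0,1)\times X^k$ such that some combination $x=\sum_j\mu_jw_j$ with $|\mu|\le k$ satisfies $x\in D_\theta$ and $g(x)\le-1/k$. The graph of $\theta\mapsto D_\theta$ is closed and $\mu$ ranges over a compact set, so $Z_k$ is closed. Consequently the set

$$
O':=\{\theta\mid(\theta,u_1(\theta),\dots,u_k(\theta))\notin Z_k\text{ for all }k\}
$$

is Borel. It consists of those $\theta$ for which $g\ge0$ on $D_\theta\cap\operatorname{span}\{u_k(\theta)\}$, and thus contains $O$. Since $O$ is not Borel, there is $\theta\in O'\setminus O$.

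For this $\theta$ and every admitted $L$, we have $0\in\partial(g+\delta_{L\cap D_\theta})(0)$. The other summand in (1) contains $0$, because the zero function is one of the $f^\theta_\tau$ and is active. The other summand in (2) is a normal cone, so it contains $0$ as well. Both restricted right-hand sides therefore contain $0$, while $\partial(f^\theta+g)(0)$ does not.

(ii) Identify the continuous affine functions with $X^*\times\mathbb R$, endowed with its weak\* Borel sets. Pointwise convergence of a sequence to a given function is a Borel relation, since it is equivalent to boundedness together with convergence on a countable dense subset of $X$.

The graph of $\theta\mapsto M_0(\theta)$ is a countable union of Borel images of finite-dimensional Borel sets, so it is Souslin. By induction and Proposition 1(a), the graph of each $M_\alpha$ is Souslin. Hence $\{\theta\mid0\in M_\alpha(\theta)\}$ is a Souslin subset of $O$, and it must omit uncountably many points of $O$. □

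If a coefficient is allowed to serve as the parameter, then one state and one inequality suffice.

**PROPOSITION 10.** *There is $a\in C^\infty[0,1]$, positive a.e., with the following property. No Borel multiplier rule exists for the set of $b\in C^\infty[0,1]$ such that the zero arc solves*

$$
\text{maximize }y(1)\quad\text{subject to}\quad a(t)\dot y\le b(t)y\ \text{ a.e.},\quad y(0)=0,\quad y\in W^{1,1}.
$$

*Proof.* Take an ordered tiling $(I_s)$ of $[0,1]$ with lengths $l_s$. As in Lemma 2, choose smooth $\varphi_s$, positive on $I_s$ and zero elsewhere, with $\sum_s\|\varphi_s\|_{C^r}<\infty$ for every $r$. Put $a:=\sum_sl_s\varphi_s$, and $b_{\mathcal T}:=\sum_{s\in\mathcal T}\varphi_s$ for each tree $\mathcal T$. The map $\mathcal T\mapsto b_{\mathcal T}$ is continuous. On $I_s$ the constraint reads $l_s\dot y\le y$ if $s\in\mathcal T$, and $\dot y\le0$ otherwise.

If $\mathcal T$ has a branch $\beta$, let $\dot y=2^{-k}/l_{\beta|k}$ on $I_{\beta|k}$ and $\dot y=0$ elsewhere. Then $y\ge2^{-k}$ on $I_{\beta|k}$, so $y$ is feasible, and $y(1)=1$.

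Conversely, let $y$ be feasible with $y(1)>0$. Every active $s$ belongs to $\mathcal T$ and satisfies $y(a_s)<y(b_s)\le e\,y(a_s)$, whence $y(a_s)>0$. By Lemma 3, $\mathcal T$ has a branch.

So the zero arc is optimal for $b_{\mathcal T}$ exactly when $\mathcal T$ has no branch. The conclusion follows from Proposition 1(a) and (c). □

Theorem 7 also has a positive consequence. Whenever infeasibility admits any Borel multiplier rule, it admits an exact one in which the multiplier is a single arc solving another linear system.

**COROLLARY 11.** *Given a smooth system (3), let $C$ be the set of $z\in\mathbb R^n$ for which it has a solution starting at $(z,0)$. The following statements are equivalent.*

(i) *$\mathbb R^n\setminus C$ has a Borel multiplier rule.*

(ii) *$C$ is Borel.*

(iii) *There is a second smooth system such that, for every $z$, exactly one of the following holds: the first system has a solution starting at $(z,0)$, or the second has a solution starting at $(z,|z|^2,0)$.*

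*Proof.* The set $C$ is Souslin, so (i) and (ii) are equivalent by Proposition 1(b). Statement (iii) makes $\mathbb R^n\setminus C$ Souslin, and hence implies (i). If (ii) holds, then

$$
\{(z,r)\mid r>|z|^2\}\cup\{(z,|z|^2)\mid z\notin C\}
$$

is Borel, and it is convex by strict convexity of $|\cdot|^2$. Applying Theorem 7(i) to this set gives (iii). □

Arbitrary Souslin convex sets also appear in the existence theory of variational problems with a finite smooth integrand.

**COROLLARY 12.** *For every convex Souslin set $C\subset\mathbb R^n$ there is a $C^\infty$ function $\Lambda:[0,1]\times\mathbb R^N\times\mathbb R^N\to[0,\infty)$, jointly convex and uniformly Lipschitz in its last two arguments, such that for every $z\in\operatorname{cl}C$*

$$
\inf\Big\{\int_0^1\Lambda(t,x,\dot x)\,dt\ \Big|\ x\in W^{1,1},\ x(0)=(z,0)\Big\}=0,
$$

*and the infimum is attained if and only if $z\in C$.*

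*Proof.* Take the system of Theorem 7(i) and a smooth, convex, Lipschitz function $\psi\ge0$ that vanishes exactly on $(-\infty,0]$. Put

$$
\Lambda(t,x,u):=\sum_j\psi\big((A(t)u-B(t)x-c(t))_j\big).
$$

The arcs of zero cost are the solutions of (3). If $z_k\in C$ and $z_k\to z$, translate a solution starting at $(z_k,0)$ by the constant $(z-z_k,0)$. The resulting arc has cost $O(|z-z_k|)$. □

Our last result shows that $p=1$ is the only Sobolev exponent for which non-Borel sets of initial values occur.

**PROPOSITION 13.** *Let $1<p\le\infty$. A set $C\subset\mathbb R^n$ is convex and $F_\sigma$ if and only if $C\times\{0\}$ is the set of initial values of the $W^{1,p}$ solutions of some smooth system (3).*

*Proof.* Put $q:=\min\{p,2\}$. The solutions with $\|x\|_{W^{1,p}}\le k$ form a bounded closed convex subset of the reflexive space $W^{1,q}$. Their initial values therefore form a compact convex set, and these sets increase with $k$. This proves the "if" part.

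Conversely, let $C$ be convex and $F_\sigma$. If it is empty, use the inequality $0\le-1$. Otherwise $C=\bigcup_kC_k$ with each $C_k$ nonempty, compact, and convex. The cones $\widehat{C_k}$ are closed, so we can write

$$
\widehat{C_k}=\{v\in\mathbb R^{n+1}\mid\langle\zeta_{k,j},v\rangle\le0\text{ for all }j\in\mathbb N\}.
$$

Use the state $(z,w,v)$, where $w,v\in\mathbb R^{n+1}$. Impose $\dot z=0$ throughout, $w=v=0$ on $[0,\frac13]$, and $w=(z,1)$ on $[\frac23,1]$. Tile $[\frac13,\frac23]$ by intervals $I_k$. On the outer thirds of $I_k$ impose $\dot w=0$. On its middle third impose $\dot v=0$ and $\dot w=v$; tile this third by countably many intervals, and impose $\langle\zeta_{k,j},v\rangle\le0$ on the $j$th one. Lemma 2, with the constant $1$ as input, makes this system smooth.

Every $z\in C_k$ admits a piecewise affine solution, with $v=0$ outside $I_k$. On the other hand, integrating $\dot w$ along any solution expresses $z$ as an absolutely convergent series $\sum_k\mu_kz_k$, with $z_k\in C_k$, $\mu_k\ge0$, and $\sum_k\mu_k=1$.

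Suppose that $z\notin\operatorname{co}\{z_k\mid\mu_k>0\}$. Proper separation [17, Theorem 11.3] gives $\zeta$ with $\langle\zeta,z_k\rangle\le\langle\zeta,z\rangle$ whenever $\mu_k>0$, and with at least one of these inequalities strict. Averaging gives a contradiction. Hence $z\in C$. □

The proofs use $C^\infty$ coefficients that vanish to infinite order. We do not know which sets arise when the coefficients are real-analytic on $[0,1]$.
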